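# Maximally Expressive Hypergraph Neural Networks in Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Oh, Cho and Hong proved that the layers of their Equivariant Hypergraph Neural Network (EHNN) express every permutation equivariant *linear* map between undirected hypergraphs. This guarantee says nothing about interactions among several hyperedges, which are described by polynomial maps. We extend it to every polynomial degree, with matching lower bounds. First, two EHNN layers around one squaring express every equivariant quadratic map, and we find the least hidden hyperedge order that allows this. Second, for all input and output orders we determine the largest degree up to which smooth EHNNs express everything. Third, we let hidden hyperedges assign one of $q$ roles to each node, with $q=2$ being EHNN, and find the least $q$ that expresses all equivariant maps of degree $p$. For $p=2,3,4,5,6,7,\dots$ it is $2,4,4,7,8,15,\dots$. Four linear layers attain this optimum, whereas two need exactly $\lceil 2^{p+1}/(p+2)\rceil$ roles. For fixed degree, the number of parameters is polynomial in the hyperedge order and independent of the number of nodes.

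## 1 Introduction

A hypergraph records relations among any number of entities. A network that processes it should commute with renumbering of the nodes, and should lose as little expressive power as possible in doing so. Networks on ordered tuples [12] offer high expressive power, but their weights are counted by Bell numbers, which rules out large hyperedges.

Kim et al. [10] removed this obstacle for linear maps. Their EHNN layer stores features on unordered sets, and its weights depend only on the sizes of two sets and of their intersection. Their main theorem states that this layer is maximally expressive: every equivariant linear map between undirected hypergraphs has this form.

Many quantities of interest are not linear. Counting pairs of hyperedges in a given position relative to a third set is a quadratic map, and counting larger motifs has higher degree. An EHNN has to build such maps from elementwise nonlinearities on unordered sets. Maximality of its linear layers does not tell us whether it can.

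We determine how far maximal expressiveness extends, and what it costs to extend it further. The unmodified layers of [10] are maximally expressive in degree two (Theorem 1). For each pair of input and output orders we find the first degree at which they fail (Theorem 2). Finally, we restore maximal expressiveness in every degree using the least possible number of node roles, while keeping a polynomial number of weights (Theorem 3). The lower bounds allow arbitrary width and, except where depth is specified, arbitrary depth.

## 2 Preliminary and Related Work

We write $[n]=\{1,\dots,n\}$ for the nodes, $\mathbb 1$ for an indicator, and $\odot$ for the elementwise product. Invariance and equivariance refer to permutations of $[n]$.

**Hypergraphs as Set Functions.** Let $\mathcal H_K$ be the space of real functions on the subsets of $[n]$ of size at most $K$. The size of a set is also called its *order*. An element of $\mathcal H_K^d$ is the tensor sequence representation [10] of a hypergraph with $d$ channels. We include the empty set, which carries a global feature. Throughout, the input order is $K\ge1$ and the output order is $L\ge 0$.

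**Equivariant Linear Layers.** By [10, Theorem 1], the equivariant affine maps $\mathcal H_K^d\to\mathcal H_L^{d'}$ are exactly

$$(\Lambda x)(U)=\sum_{S}x(S)\,w_{|S|,|U|,|S\cap U|}+b_{|U|}.\tag{1}$$

These operators also occur in coding theory, as the Terwilliger algebra of the hypercube [16]. Pearce-Crump [14] gave the corresponding classification for symmetric tensors with repeated indices.

**Equivariant Polynomials.** Bases of equivariant polynomial maps are known for sets [17, 18], graphs [15] and, by recent work of Shayestehfar [19], features on subsets. General constructions that compute such maps with elementwise activations use high-order tensors [13] or the regular representation, of dimension $n!$ [19]. The work [19] is closest to ours. It gives a Gram matrix test for the polynomials produced by a specified family of one-hidden-layer networks, and notes that such obstructions need not survive composition. A separate literature studies which inputs can be distinguished by networks on sets or hyperedges [8, 21].

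**Generic Rank.** The generic rank $R(a_0,\dots,a_m)$ is the least $q$ for which sums of $q$ product tensors are Zariski dense in $\mathbb C^{a_0}\otimes\dots\otimes\mathbb C^{a_m}$. Tensor rank is known to govern the *width* of ordinary polynomial networks [9]. Here it will govern the type of the hidden hyperedges, at unlimited width. We use the theorem of Catalisano, Geramita and Gimigliano [4] that, for $m\geq 3$ factors,

$$R(2,\dots,2)=\lceil 2^m/(m+1)\rceil.\tag{2}$$

## 3 Maximally Expressive Polynomial Layers

We state the results and the ideas behind them here. The proofs are in Appendix A.1.

### 3.1 Hyperedges with Roles

A subset divides the nodes into absent and present ones. We allow hidden hyperedges to make finer distinctions.

**Definition 1.** For $q\geq2$, a *$q$-role hyperedge* is a map $e:[n]\to\{0,\dots,q-1\}$. Its order $|e|$ is the number of nodes with nonzero role. We write $\mathcal H_{q,M}$ for the real functions on $q$-role hyperedges of order at most $M$. Thus $\mathcal H_{2,M}=\mathcal H_M$.

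A *linear layer* between such spaces is an equivariant affine map. Its weight $w(e,e')$ is an arbitrary function of the table $(|e^{-1}(i)\cap e'^{-1}(j)|)_{i,j}$, since these tables index the orbits of pairs. For $q=2$ this is Eq. (1). On $\mathcal H_{q,M}$ there are at most $\binom{2M+q^2-1}{q^2-1}$ weights per pair of channels.

**Definition 2.** A *$q$-role network* of hidden order $M$ is a map $\mathcal H_K^d\to\mathcal H_L^{d'}$ that alternates linear layers with activations, begins and ends with a linear layer, and has all hidden channels in $\mathcal H_{q,M}$. An activation replaces each feature vector $y(e)$ by $\sigma(|e|,y(e))$. The network is *smooth* if all the maps $\sigma(k,\cdot)$ are $C^\infty$. An *EHNN* is a 2-role network.

This includes stacks of the EHNN-MLP layer of [10], evaluated on all subsets up to the hidden order.

**Definition 3.** A *polynomial layer* is an equivariant polynomial map $F:\mathcal H_K^d\to\mathcal H_L^{d'}$. A network *realizes* $F$ if it equals $F$. A class of smooth networks *misses* a layer $F$ of degree $p$ if there is an $\varepsilon>0$ such that $\|D^pf(0)-D^pF(0)\|\ge\varepsilon$ for every $f$ in the class.

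A missed layer can be neither realized nor approximated together with its first $p$ derivatives. Our constructions use polynomial activations. By [11], replacing these with ReLU or any other continuous nonpolynomial activation gives uniform approximation on compact sets, with the same roles, order and depth.

### 3.2 Quadratic Layers for Hypergraphs

Our first result raises the guarantee of [10] by one degree without changing the layers.

**Theorem 1.** *Let $M=K+\min(K,\lfloor L/2\rfloor)$. For every $n$, each polynomial layer of degree at most two equals*

$$x\mapsto\Lambda_2(\Lambda_1x\odot\Lambda_1x)$$

*for two layers of the form (1), with hidden order $M$ and width $O(d^2d'(K+L)^7)$. If $n\ge2M$, the smooth EHNNs of hidden order less than $M$ miss some quadratic layer.*

A bilinear layer has one weight for each Venn diagram of three sets. Nodes lying in only one set can be handled by linear layers. Once they are removed, the diagram is determined by the sizes of the three sets and of their union, and one elementwise product can detect these.

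### 3.3 The Exact Degree of EHNN

Beyond degree two, the answer depends on the orders.

**Theorem 2.** *Define $p^*(K,L)$ by the following table.*

| | $L=0$ | $L=1$ | $L=2$ | $L\ge3$ |
|---|---|---|---|---|
| $K=1$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $K=2$ | 4 | 3 | 3 | 2 |
| $K\ge3$ | 3 | 3 | 2 | 2 |

*For all $n,d,d'$, EHNNs with the square activation realize every polynomial layer of degree at most $p^*(K,L)$. If $K\ge2$ and $n\ge10$, the class of all smooth EHNNs, of every hidden order, misses a layer of degree $p^*(K,L)+1$.*

The first row is essentially known [17, 18]. The obstructions are explicit. One of them is $\operatorname{tr}(A_1A_2A_3A_4A_5)$ for a graph with five edge channels. They arise because the elementwise product is symmetric on suitable inputs. The same mechanism limits Gaunt products on the sphere [20] and underlies Cohn's tetrads in Jordan algebras [5].

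The failure in degree three does not depend on smoothness, or on asking for exact realization.

**Proposition 1.** *For $n=12$ and $K=L=6$, there are a cubic layer $F$ and a $\{0,1\}$-valued input $x$ such that $\|f(x)-F(x)\|_\infty\ge1/2$ for every EHNN $f$, with arbitrary activations.*

On general hypergraphs, degree two is therefore the exact limit of EHNN for uniform approximation as well.

### 3.4 Layers of Every Degree

We now give the main result. For $p\ge2$, set

$$q^*(p)=\begin{cases}2^{p/2}&p\text{ even},\\ 4&p=3,\\ 2^{(p+1)/2}-1&p\ge5\text{ odd}.\end{cases}$$

**Theorem 3.** *Let $p\ge2$.*

*(a) For all $n,K,L,d,d'$, every polynomial layer of degree at most $p$ is realized by a $q^*(p)$-role network with polynomial activations and at most four linear layers. It has hidden order $pK+L$ and width $O_p\big(d^pd'(K+L)^{2^{p+1}-1}\big)$.*

*(b) There is an $n_0(p)$ such that, whenever $n,K,L\ge n_0(p)$, the smooth networks with fewer than $q^*(p)$ roles miss some layer of degree $p$. Their depth, width and hidden order are unrestricted.*

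*(c) If networks are restricted to two linear layers, both statements hold with $\lceil2^{p+1}/(p+2)\rceil$ in place of $q^*(p)$.*

The idea is to reduce the problem to a single node. Invariant weights are linear combinations of $n$-th Kronecker powers. The degree-$p$ part of a network is therefore a combination of powers $T^{\otimes n}$, where $T\in(\mathbb R^2)^{\otimes(p+1)}$ is computed by a tree with $q$ states per vertex. These powers span everything for all $n$ exactly when such tensors $T$ are Zariski dense. Density is decided by a generic rank at the center of the tree.

**Comparison to Earlier Constructions.** The classifications [10, 14] concern degree one. In each fixed degree, Theorem 3 retains the polynomial weight count of [10]. Each hidden channel has at most $q^*(p)^n$ entries even for unbounded hyperedge order, compared with $n!$ for the regular representation. Unlike the one-layer tests of [19], our obstructions hold under arbitrary composition. Part (c) also shows that depth reduces the number of roles almost to its square root.

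**Scope.** As in [10, Theorem 1], features are defined on all hyperedges up to a given order, and not only on those present in the input. The values of our weights may depend on $n$. Theorem 3 concerns realization and approximation with derivatives. We do not claim that $q^*(p)$ roles are necessary for approximating values alone.

## 4 Conclusion

We extended the maximal expressiveness of EHNN from linear maps to polynomial maps. The original layers express all quadratic maps, and Theorem 2 lists the orders for which they go further. In degree $p$, exactly $q^*(p)$ roles are needed, and they suffice with four linear layers and polynomially many weights.

## A Appendix

### A.1 Proofs

#### Extended Preliminary

An equivariant $p$-linear map $\Phi:\mathcal H_K^p\to\mathcal H_L$ is given by an invariant *kernel* $\kappa$:

$$\langle x_0,\Phi(x_1,\dots,x_p)\rangle=\sum_{S_0,\dots,S_p}\kappa(S_0,\dots,S_p)\prod_{i=0}^p x_i(S_i).$$

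We identify $\kappa$ with this multilinear form, and call its arguments *slots*.

Such a $\Phi$ is a polynomial layer with $p$ input channels. Conversely, by polarization, each output channel of a polynomial layer of degree at most $p$ is a sum of at most $(d+1)^p$ such maps. Their arguments are input channels or the constant channel $\delta_\emptyset$, which a bias supplies. Here a map with $m<p$ arguments is padded by the factor $\prod_{i>m}x_i(\emptyset)$. It therefore suffices to realize multilinear maps and run them in parallel.

Consider a tree with leaves $0,\dots,p$ whose internal vertices have degree three. Put $e_i=S_i$ at leaf $i$, and attach an invariant weight $w_{st}$ to each edge $st$. The associated *tree kernel* is

$$\sum_{(e_t)_{t\text{ internal}}}\ \prod_{st}w_{st}(e_s,e_t),\tag{3}$$

where each internal $e_t$ ranges over the $q$-role hyperedges of order at most $M$.

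**Lemma 1.** *Let $p\ge2$, and let $\mathcal T$ be the span of the tree kernels. If $\kappa\in\mathcal T$, then a $q$-role network of hidden order $M$ with the square activation realizes $\Phi$. Otherwise, the smooth $q$-role networks of hidden order $M$ miss $\Phi$.*

*Smooth networks with two linear layers miss $\Phi$ unless $\kappa$ is in the span of the star kernels $\sum_e\prod_iw_i(e,S_i)$.*

*Proof.* Root the tree at leaf $0$. Then (3) is a formula that uses each of $x_1,\dots,x_p$ once and consists of equivariant linear maps and binary elementwise products. The identities $4ab=(a+b)^2-(a-b)^2$ and $4a=(a+1)^2-(a-1)^2$ turn a sum of such formulas into a network.

Now run a smooth network $f$ on $(t_1x_1,\dots,t_px_p)$. For nonempty $I\subseteq[p]$, let $\partial_I$ be the mixed derivative in $(t_i)_{i\in I}$ at $t=0$. We claim that $\partial_I$ of each channel is a sum of formulas that use each $x_i$, $i\in I$, once. Linear layers preserve this property. For a channel of an activation, the chain rule gives

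$$\partial_I\,\sigma(y)=\sum_{\{I_1,\dots,I_m\}}\ \sum_{j_1,\dots,j_m}(\partial_{j_1}\cdots\partial_{j_m}\sigma)(y|_{t=0})\odot\partial_{I_1}y_{j_1}\odot\dots\odot\partial_{I_m}y_{j_m},$$

where the first sum is over partitions of $I$. The zero input is invariant, so the first factor is an invariant function. Multiplication by it is an equivariant linear map. A longer product is an iterated binary product, and the claim follows.

Thus $\partial_{[p]}f$ has its kernel in $\mathcal T$. With only one activation, the displayed formula gives star kernels. A kernel outside a finite-dimensional subspace has positive distance from it, which proves the statements about missing. ∎

A *pattern* is an orbit of tuples $(S_0,\dots,S_p)$, that is, a Venn diagram with its cell sizes. We identify it with its indicator, so that the patterns form a basis of the kernels. Its *size* is $|\bigcup_iS_i|$. It is *reduced* if no node lies in exactly one of the sets.

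**Lemma 2.** *If $\mathcal T$ contains all patterns of size less than $u$, it contains all non-reduced patterns of size $u$.*

*Proof.* Let $P$ have size $u$ and a node that lies only in $S_i$. Deleting this node gives a pattern $P'\in\mathcal T$. The space $\mathcal T$ is closed under equivariant linear maps in any slot, so it contains

$$\sum_{v\in S_i}P'(S_0,\dots,S_i\setminus\{v\},\dots,S_p).$$

If a contributing node $v$ lies only in $S_i$, the tuple has pattern $P$. Otherwise the tuple has size $u-1$. The kernel is therefore a positive multiple of $P$ plus a combination of smaller patterns. ∎

Following [6], call $x$ *harmonic of order $k$* if it is supported on $k$-sets and $\sum_{S\supseteq R}x(S)=0$ whenever $|R|<k$. For any $x$, write $\hat x(U)=\sum_{S\subseteq U}x(S)$.

**Lemma 3.** *Let $\Lambda$ be an equivariant linear map between set functions. For each $k$ there are scalars $\lambda_s$ such that $(\Lambda x)(U)=\lambda_{|U|}\hat x(U)$ for all harmonic $x$ of order $k$.*

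*Proof.* Fix $|U|$ and expand the weight in (1) in the functions $\binom{|S\cap U|}{j}$, $0\le j\le k$. The $j$-th function contributes $\sum_{R\subseteq U,|R|=j}\sum_{S\supseteq R}x(S)$. This is zero for $j<k$ and equals $\hat x(U)$ for $j=k$. ∎

#### Proof of Theorem 1 (Section 3.2)

Take $p=q=2$. We show that $\mathcal T$ contains every pattern, by induction on the size $u$. By Lemma 2 it suffices to treat a reduced pattern $P$, with orders $k_0,k_1,k_2$.

The $u-k_i$ nodes of the union outside $S_i$ lie in both other sets. All nodes of the union not counted in this way lie in all three sets. Hence *a reduced three-slot pattern is determined by its orders and size*. Reducedness also gives $u\le k_1+k_2\le2K$ and $2u\le k_0+k_1+k_2\le2K+L$, so $u\le M$.

Adapting the covering product of [2], consider the tree kernel

$$\sum_{|U|=u}\ \prod_{i=0}^2\mathbb 1[S_i\subseteq U,\ |S_i|=k_i].$$

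It vanishes on patterns of size greater than $u$, and equals one on those of size $u$ with the given orders. All patterns occurring in it other than $P$ are smaller or non-reduced. Hence $P\in\mathcal T$.

A pattern is determined by seven cell sizes with sum at most $2K+L$. Each bilinear map is thus a sum of at most $\binom{2K+L+7}{7}$ maps $\Lambda(\Lambda'x_1\odot\Lambda''x_2)$. Writing each product as a difference of squares gives the stated form and width.

For the lower bound, let $j=M-K$ and choose $M$ disjoint pairs $(a,b)$ of nodes. Assign $K-j$ pairs to both slots $1,2$, another $j$ to both slots $0,1$, and the last $j$ to both slots $0,2$. Slots $0,1,2$ receive $k_0=2j\le L$ and $k_1=k_2=K$ pairs. Define $x_i$ on $k_i$-sets by

$$x_i(S)=\prod_{(a,b)\text{ assigned to }i}(\mathbb 1[a\in S]-\mathbb 1[b\in S]).$$

A set of fewer than $k_i$ nodes avoids one of these pairs, and swapping that pair negates $x_i$. So $x_i$ is harmonic. Expanding the product shows that $\hat x_i(U)$ is given by the same formula for every $U$.

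Each pair is used twice. Consequently $\hat x_0\hat x_1\hat x_2$ is the indicator that $U$ contains exactly one node of each of the $M$ pairs. By Lemma 3, every tree kernel of hidden order less than $M$ vanishes at $(x_0,x_1,x_2)$. The invariant trilinear form $\sum_{|U|=M}\hat x_0(U)\hat x_1(U)\hat x_2(U)$ takes the value $2^M$ there. Lemma 1 finishes the proof. ∎

#### Proof of Theorem 2 (Section 3.3)

Here $q=2$ and the hidden order is unrestricted.

**Realization.** Degree two is Theorem 1. For degree three, suppose that $L\le1$ or that $K,L\le2$. Then every four-slot pattern either has a slot of order at most one or has all orders equal to two. We again induct on the size. By Lemma 2, it suffices to treat a reduced pattern $P$ of size $u$.

Let $m_{ab}$ be the number of nodes lying in $S_a$ and $S_b$ and in no other set. Split the slots into $\{a,b\}$ and $\{a',b'\}$. For a representative of $P$, put $W=(S_a\cup S_b)\cap(S_{a'}\cup S_{b'})$. Let $\alpha$ and $\beta$ be the patterns of $(S_a,S_b,W)$ and $(S_{a'},S_{b'},W)$. Both are combinations of tree kernels, by the proof of Theorem 1. Joining trees at a leaf shows that $\mathcal T$ contains

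$$\kappa(S'_0,\dots,S'_3)=\sum_{W'}\alpha(S'_a,S'_b,W')\,\beta(S'_{a'},S'_{b'},W').$$

This kernel is positive on $P$. Any tuple in its support has the same orders as $P$, and size at most $|S_a\cup S_b|+|S_{a'}\cup S_{b'}|-|W|=u$. At equality, $W'$ is the whole intersection of the two unions, so the tuple has the same $m_{ab}$ and $m_{a'b'}$ as $P$. We obtain the following rule.

> $P$ lies in $\mathcal T$ if, for some split, $\mathcal T$ contains all other reduced patterns with the same orders, size and pair $(m_{ab},m_{a'b'})$.

The rule is symmetric in the slots. Fix the orders $k_i$ and the size $u$, and renumber the slots as convenient.

- **$k_0=0$.** There is at most one reduced pattern, by the three-slot case.
- **$k_0=1$.** Let $S_0=\{v\}$ and $J=\{i\ge1:v\in S_i\}$, which is nonempty. Deleting $v$ leaves a reduced three-slot pattern, so $J$ determines $P$. We have $J=\{a\}$ exactly when $m_{0a}=1$, so the rule gives these patterns first. If $|J|\ge2$ and $\{a,b,c\}=\{1,2,3\}$, then $u-k_c=m_{ab}+\mathbb 1[J=\{a,b\}]$. So the rule next gives the patterns with $|J|=2$, and finally the one with $|J|=3$.
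- **All $k_i=2$.** Then $2\le u\le4$.
  - For $u=2$ there is one pattern.
  - For $u=3$, each set omits one node, and $P$ is the partition of the slots according to the omitted node. Its type is $(2,1,1)$ or $(2,2)$. The pair $\{a',b'\}$ is a block exactly when $m_{ab}=1$. Splitting along a two-element block therefore singles out $P$.
  - For $u=4$, each node lies in exactly two sets, which forces $m_{ab}=m_{a'b'}$ for every split. So $P$ is determined by $(m_{01},m_{02},m_{03})$, a triple with sum two. The permutations of $(2,0,0)$ are singled out by their entry $2$. After these, each permutation of $(0,1,1)$ is singled out by its entry $0$.

This proves the claims in degree three. For $K=2$ and $L=0$, a four-linear invariant has the form $\langle x_4,\Phi(x_1,x_2,x_3)\rangle$ with $\Phi:\mathcal H_2^3\to\mathcal H_2$. One further product and a sum realize it.

For $K=1$, a pattern records which input nodes coincide and which lie in the output set $U$. Inclusion–exclusion removes the requirement that different nodes be distinct. The multilinear maps are therefore spanned by products of factors $x_i(\emptyset)$, $\sum_{v\in U}\prod_{i\in I}x_i(\{v\})$ and $\sum_{v\notin U}\prod_{i\in I}x_i(\{v\})$. All of these are built from linear layers and elementwise products.

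**Obstructions.** View features of order two as symmetric matrices $A_i$ with zero diagonal. Such a feature is harmonic exactly when its row sums vanish.

Take a tree kernel with at least four leaves. Place harmonic matrices at all leaves but at most one. The tree has two disjoint pairs of leaves with a common neighbor, so one such pair carries two harmonic matrices $A,A'$. By Lemma 3, they enter (3) only through $\lambda_{|U|}\lambda'_{|U|}\hat A(U)\hat A'(U)$, which is symmetric in $A$ and $A'$. Hence *the alternating sum over all permutations of the harmonic matrices vanishes on $\mathcal T$.*

We give three forms whose alternating sum is nonzero. Label ten nodes by $[5]\times\{+,-\}$. Let $E_{ij}$ be the adjacency matrix of the edge $ij$ on $[5]$, and let $Z=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Each $E_{ij}\otimes Z$, extended by zero, is harmonic. A product of these matrices follows a walk in $[5]$ along the corresponding edges.

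1. For $\operatorname{tr}(A_1A_2A_3A_4A_5)$, use the edges $12,23,34,45,51$. Only the ten dihedral orderings contribute. All are even, and each contributes $\operatorname{tr}Z^5=32$.
2. For $\sum_vy(\{v\})(A_1A_2A_3A_4)_{vv}$, use the edges $12,23,34,41$, and let $y$ be the indicator of $\{(1,+)\}$. Only the identity and the reversal contribute. Both are even, and each contributes $8$.
3. For $\sum A_1(s,t)A_2(t,u)A_3(u,v)\,y(\{s,u,v\})$, summed over all $t$ and distinct $s,u,v$, use the edges $12,23,34$. Let $y$ be the indicator of the hyperedge $\{(1,+),(3,+),(4,+)\}$. Only the identity contributes, with value $2$.

Thus none of the three forms is a combination of tree kernels. This remains true after adding an output slot of order zero. Indeed, fixing a leaf to $\emptyset$ and summing over its neighbor merges the other two edges at that neighbor into one invariant weight, which leaves a tree kernel.

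By Lemma 1, the following layers are missed. Together they cover every entry of the table with $K\ge2$.

| Form | Output slot | Orders | Degree |
|---|---|---|---|
| 1 | added scalar | $K\ge2$, $L\ge0$ | 5 |
| 2 | $y$ | $K\ge2$, $L\ge1$ | 4 |
| 3 | $y$ | $K\ge2$, $L\ge3$ | 3 |
| 3 | $A_1$ | $K\ge3$, $L\ge2$ | 3 |
| 3 | added scalar | $K\ge3$, $L\ge0$ | 4 |

∎

#### Proof of Proposition 1 (Section 3.3)

Take the nodes to be $\mathbb F_{11}\cup\{\infty\}$ and let $G=\mathrm{PSL}(2,11)$, of order $660$. It is classical [3] that the $G$-orbit $D_1$ of $\{\infty,1,3,4,5,9\}$ is a Steiner system: each 5-set lies in exactly one of its $132$ blocks. It is closed under complementation. Its image $D_2$ under $z\mapsto-z$ is also a Steiner system and a $G$-orbit.

Describe a 6-set containing $\infty$ by the cyclic sequence of gaps between its five finite points. The blocks through $\infty$ are the translates of sets with the following sequences:

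$$D_1:\ 11432,\ 12134,\ 11126,\ 12323,\ 14222,\ 11513;$$
$$D_2:\ 11234,\ 12143,\ 11162,\ 13232,\ 12224,\ 11315.$$

The first sequence comes from the defining block. The map $z\mapsto-1/(z-1)$ gives the second, and multiplication by squares gives the next four. This accounts for all $66$ blocks of $D_1$ through $\infty$. Negation reverses the sequences. The orbits $D_1,D_2$ are thus different, and so disjoint. Let $x=(x_1,x_2)$ consist of their indicators.

We claim that every channel of an EHNN on $x$ is a function of $(|S|,x_1(S),x_2(S))$. Activations preserve this property. Such functions are spanned by invariant functions, $x_1$ and $x_2$, so it remains to check $\Lambda x_i$. For $|S|\le6$, the moment $\sum_{B\in D_i}\binom{|B\cap S|}{j}$ depends only on $|S|$ when $j\le5$, and equals $x_i(S)$ when $j=6$. These moments determine the distribution of $|B\cap S|$, and hence $(\Lambda x_i)(S)$. For $|S|>6$, apply the same argument to the complement of $S$. This proves the claim.

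Define $F$ to vanish outside 6-sets, and on 6-sets put

$$F(x)(S)=\sum_{\{U,W\}}x_1(U)\,x_1(W)\,x_2(S\triangle U\triangle W).$$

The sum is over unordered pairs of 6-sets with $|U\cap S|=|W\cap S|=5$ and $|U\cap W|=4$.

The set $S=\{\infty,0,1,2,3,4\}$ lies in neither system. The six blocks of $D_1$ that meet it in five points arise from the replacements

$$0\to6,\quad1\to8,\quad2\to7,\quad3\to10,\quad4\to5,\quad\infty\to9.$$

Making two replacements gives the following gap sequences. In the last column we pass to the complement.

| Replaced | Gaps | Replaced | Gaps | Replaced | Gaps |
|---|---|---|---|---|---|
| 0, 1 | 11225 | 1, 3 | 22421 | ∞, 0 | 52121 |
| 0, 2 | 21215 | 1, 4 | 21233 | ∞, 1 | 41132 |
| 0, 3 | 12242 | 2, 3 | 13331 | ∞, 2 | 31223 |
| 0, 4 | 11216 | 2, 4 | **12224** | ∞, 3 | **21116** |
| 1, 2 | 31313 | 3, 4 | 11351 | ∞, 4 | 21125 |

Exactly the two bold entries belong to $D_2$, so $F(x)(S)=2$.

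Now let $g\in G$ have order three. Point stabilizers have order $55$ and block stabilizers have order $5$, so $g$ fixes no point and no block of either system. The union $S'$ of two of its cycles is therefore a 6-set in neither system. The element $g$ permutes the pairs contributing to $F(x)(S')$ and fixes none of them. So $F(x)(S')$ is divisible by three.

Every EHNN takes equal values at $S$ and $S'$, while the values of $F(x)$ there differ by at least one. ∎

#### Proof of Theorem 3 (Section 3.4)

We first need some generic ranks, for which we claim no novelty (see [1, 7]). We include a short proof by the splitting method used in [1].

**Lemma 4.** *We have $R(A,B,C)\ge ABC/(A+B+C-2)$ and $R(BC,B,C)\ge BC$. Moreover $R(2,N,N)\le N$, and $R(4,N,N)\le2N-1$ for $N\ge3$.*

*Proof.* Product tensors form a variety of dimension $A+B+C-2$, which gives the first bound. The second follows by viewing a tensor as a $BC\times BC$ matrix.

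For the upper bounds, it suffices to find product tensors $a\otimes b\otimes c$ at which the differential of the summation map is onto. Equivalently, the only trilinear form $\psi$ that satisfies

$$\psi(\cdot,b,c)=0,\qquad\psi(a,\cdot,c)=0,\qquad\psi(a,b,\cdot)=0$$

at all the chosen tensors should be zero.

For $(2,N,N)$, take $a_i\otimes b_i\otimes c_i$, $i\in[N]$, with the $a_i$ pairwise independent and $(b_i)$, $(c_i)$ any bases. Then $\psi(\cdot,b_i,c_i)=0$. For $i\ne j$, the form $\psi(\cdot,b_i,c_j)$ vanishes at $a_i$ and at $a_j$. So $\psi=0$.

For $(4,N,N)$, split $\mathbb C^4=V\oplus V'$ into two planes. Let $(\epsilon_j)$ be the standard basis of $\mathbb C^N$, and let $j^+\neq j$ be the cyclic successor of $j$ in $[N-1]$. Use $N$ tensors as above, with $a_i\in V$ and

$$b_N=c_N=\epsilon_N,\qquad b_j=\epsilon_j+\epsilon_N,\qquad c_j=\epsilon_{j^+}+\epsilon_N\quad(j<N).$$

They force $\psi$ to vanish when its first argument is in $V$. Add the $N-1$ tensors $a'_j\otimes\epsilon_j\otimes\epsilon_j$, $j<N$, with pairwise independent $a'_j\in V'$.

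Let $\psi_{jk}$ be the restriction of $\psi(\cdot,\epsilon_j,\epsilon_k)$ to $V'$. The added tensors give $\psi_{jk}=0$ for $j,k<N$, and $\psi_{jN}(a'_j)=\psi_{Nj}(a'_j)=0$. The conditions $\psi(\cdot,b_i,c_i)=0$ then give $\psi_{NN}=0$ and $\psi_{jN}=-\psi_{Nj^+}$. These last two forms vanish at both $a'_j$ and $a'_{j^+}$, so they are zero. Hence $\psi=0$. ∎

For $T\in\mathbb R^{a_0}\otimes\dots\otimes\mathbb R^{a_m}$, write

$$T^{\otimes n}(e_0,\dots,e_m)=\prod_{v\in[n]}T(e_0(v),\dots,e_m(v)).$$

An invariant kernel, extended by zero to all orders, is a symmetric tensor of order $n$ over $\mathbb R^{a_0}\otimes\dots\otimes\mathbb R^{a_m}$. By polarization, it is a linear combination of such powers.

**Lemma 5.** *Let $R(a_0,\dots,a_m)\le q$ and $M=K_0+\dots+K_m$. Every equivariant $m$-linear map $\prod_{i=1}^m\mathcal H_{a_i,K_i}\to\mathcal H_{a_0,K_0}$ is a sum of at most $\binom{M+a_0\cdots a_m-1}{M}$ maps*

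$$\Lambda_0(\Lambda_1x_1\odot\dots\odot\Lambda_mx_m),\tag{4}$$

*where the $\Lambda_i$ are equivariant linear maps and the product is taken in $\mathcal H_{q,M}$.*

*Proof.* The binomial coefficient bounds the dimension of the space of kernels, so it suffices to prove that the maps (4) span.

Consider tensors $T=u_0+\dots+u_{q-1}$, where the $u_j=u_{j,0}\otimes\dots\otimes u_{j,m}$ are real and $u_0(0,\dots,0)\ne0$. A polynomial that vanishes on all such $T$ vanishes identically in the vectors $u_{j,i}$, hence also for complex vectors. By the rank hypothesis it is zero. A linear functional on kernels is a polynomial in $T$ when evaluated at $T^{\otimes n}$. So the powers of these tensors span all kernels.

Fix such a $T$, and put $T_z=u_0+z(T-u_0)$. The coefficient of $z^s$ in $T_z^{\otimes n}$ is

$$C_s(e_0,\dots,e_m)=\sum_{|e|=s}\ \prod_{i=0}^m\ \prod_{v\in[n]}u_{e(v),i}(e_i(v)),$$

where $e$ ranges over $q$-role hyperedges. The innermost product is an invariant function of $(e,e_i)$. So $C_s$ has the form (4) when $s\le M$. If $n\le M$, we are done.

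Otherwise, let $g(z)=T_z(0,\dots,0)$. A tuple with $|e_i|\le K_i$ has at least $n-M$ nodes whose role is zero in every slot. On these tuples,

$$T_z^{\otimes n}=g(z)^{n-M}Q(z),$$

where $Q$ is a kernel-valued polynomial of degree at most $M$. Since $g(0)\ne0$, we have $Q(z)=g(z)^{M-n}\sum_sC_sz^s$ as formal power series. Every coefficient of $Q$ therefore lies in the span of $C_0,\dots,C_M$. So does $T^{\otimes n}=g(1)^{n-M}Q(1)$. ∎

We now prove Theorem 3.

**Upper bounds.** Let $\Phi$ be $p$-linear. Lemma 5 with $m=p$ and all $a_i=2$, together with (2), gives the upper bound in (c). For $p=3$ it also gives (a).

For the other degrees, put $r=\lfloor p/2\rfloor$ and $N=2^r$. An $r$-tuple of sets is an $N$-role hyperedge, in which the role of a node is its membership vector. Extend the inputs by zero beyond order $K$. One linear layer and one activation compute

$$y(S_1,\dots,S_r)=\prod_{i=1}^rx_i(S_i),\qquad y'(S_{r+1},\dots,S_{2r})=\prod_{i=r+1}^{2r}x_i(S_i)$$

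in $\mathcal H_{N,rK}$. Spaces with fewer roles or lower order embed in larger ones by extension by zero.

If $p=2r$, regrouping the slots of the kernel writes $\Phi$ as an equivariant bilinear map of $(y,y')$ with values in $\mathcal H_{2,L}$. Since $R(2,N,N)\le N$, Lemma 5 realizes it with $N$ roles and order $pK+L$. This uses three linear layers in total.

If $p=2r+1\ge5$, regard $(S_0,S_p)$ as a 4-role hyperedge and define

$$\Psi(y,y')(S_0,S_p)=\sum_{S_1,\dots,S_{2r}}\kappa(S_0,\dots,S_p)\,y(S_1,\dots,S_r)\,y'(S_{r+1},\dots,S_{2r}).$$

This equivariant bilinear map takes values in $\mathcal H_{4,K+L}$. Since $R(4,N,N)\le2N-1$, Lemma 5 realizes it with $2N-1$ roles and order $pK+L$. Carry $x_p$ along in a separate channel. One more activation multiplies by $x_p(S_p)$, and the fourth linear layer sums over $S_p$.

In each application of Lemma 5 we have $a_0\cdots a_m=2^{p+1}$ and $M=pK+L$. This gives the stated width.

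**Lower bounds.** Let $q<q^*(p)$. In a tree kernel (3), extend each weight by zero to all orders and expand it in Kronecker powers $B_{st}^{\otimes n}$. The sums then factor over the nodes. The kernel becomes a linear combination of powers $T^{\otimes n}$, where

$$T(j_0,\dots,j_p)=\sum_{(j_t)_{t\text{ internal}}}\ \prod_{st}B_{st}(j_s,j_t).\tag{5}$$

Here leaf indices range over $\{0,1\}$ and internal indices over $\{0,\dots,q-1\}$.

The tree has an internal vertex whose three branches contain $a,b,c\le(p+1)/2$ leaves. To find it, keep moving into any branch that holds more than half of the leaves. Fixing the index at this vertex makes (5) a product over the three branches. Hence $T$ has rank at most $q$ as a $2^a\times2^b\times2^c$ tensor.

We check that $R(2^a,2^b,2^c)\ge q^*(p)$, using Lemma 4 and the convexity of $t\mapsto2^t$. As before, $r=\lfloor p/2\rfloor$ and $N=2^r$.

- If $p=2r$, then $1\le a,b,c\le r$, so $2^a+2^b+2^c\le2N+2$. The generic rank is at least $2N^2/(2N)=N$.
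- If $p=2r+1$ and some branch has $r+1$ leaves, the generic rank is at least $2N$. This is always the case for $p=3$.
- If $p=2r+1$ and no branch has $r+1$ leaves, then $2\le a,b,c\le r$, so $2^a+2^b+2^c\le2N+4$. The generic rank is at least $4N^2/(2N+2)>2N-2$.

For each tree, the tensors (5) therefore lie in a proper Zariski closed cone. There are finitely many trees and finitely many $q<q^*(p)$. Multiplying one equation for each, we obtain a nonzero real homogeneous polynomial $P$ that vanishes on all the tensors (5). Let $n_0(p)$ be its degree.

For $n\ge n_0$ we can write

$$P(T)\,T(0,\dots,0)^{n-n_0}=\varphi(T^{\otimes n}),$$

where $\varphi$ is a linear combination of evaluations at tuples of subsets of $[n_0]$. Indeed, each monomial of $P$ prescribes the membership vectors of the first $n_0$ nodes.

If $K,L\ge n_0$, then $\varphi$ is a functional on the kernels of maps $\mathcal H_K^p\to\mathcal H_L$. It vanishes on every tree kernel. It does not vanish on the invariant kernel $T_*^{\otimes n}$ when $P(T_*)\,T_*(0,\dots,0)\ne0$. By Lemma 1, the corresponding layer is missed. This proves (b).

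For two linear layers, Lemma 1 lets us replace the trees by a star. Then (5) is a sum of $q$ product tensors in $(\mathbb R^2)^{\otimes(p+1)}$. By (2), these sums lie in a proper Zariski closed cone when $q<\lceil2^{p+1}/(p+2)\rceil$. The same construction of $\varphi$ proves the lower bound in (c). ∎
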